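# Spillover Detection without Proxy Completeness: Sharp Bounds under Unknown Latent Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control (SC) estimates are biased when the intervention spills over to the donors. O'Riordan and Gilligan-Lee (2024) screen donors by forecasting their untreated means. Their forecasting theorem needs the donors to be complete proxies for the latent variables, and it cannot tell a spillover from a shift in the latents. We drop completeness and allow an unknown latent shift. Suppose that $N$ bounded donors have arbitrary invariant mechanisms, that the latent law moves by at most $D$ in relative entropy, and that each donor is independently exposed to an arbitrary spillover with probability at most $\eta<1/2$. Our main theorem shows that the data determine the untreated means to within $\delta$ for all but $O(\log N)$ donors. The smallest attainable expected number of exceptions has order

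$$\min\{\eta N,\ k\log(e+N/k)\},\qquad k=\frac{D}{\delta^2J},\qquad J=\tfrac12\log\frac1{4\eta(1-\eta)},$$

and assuming completeness would not reduce it. If the signs of the spillovers are known, the same holds for every $\eta<1$ with $J=\log(1/\eta)$. We also give a convex procedure with a finite-sample guarantee, and we bound the resulting selection errors and SC bias.

## 1 Introduction

The SC method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) estimates what a treated unit would have done without treatment, using donor units driven by the same latent variables. Its appeal is that the latents may change after the intervention, because the donors change with them. This requires that the intervention does not reach the donors. In a pool of thousands of donors, that is hard to verify unit by unit.

O'Riordan and Gilligan-Lee (2024), henceforth OG, propose to check it from data. Their Theorem 3.1 states that if mechanisms are invariant and the donors are complete proxies for the latents, then

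$$\mathbb E(x_i^t)=\mathbb E\,h_i\big(x^{t-1},P(\epsilon^t_{x_i},\epsilon^t_u)\big)\tag{1}$$

for a function $h_i$ that does not depend on $t$. A donor that departs from this forecast is discarded.

The theorem has two limitations. First, $h_i$ depends on the law of the latent errors $\epsilon_u^t$, which pre-intervention data do not reveal once it has shifted. As OG point out, a latent shift then looks like a spillover, and it can spoil every forecast at once. Second, completeness requires that no nonzero function of the donors has conditional mean zero given the latents. This fails as soon as two noisy donors have the same conditional mean, as they do in OG's simulations. The proof also needs a solution to an integral equation, which completeness does not supply. For example, if $u^t=t \bmod 3$ and the only donor is $\mathbf 1\{u^t=0\}$, then $h(0)$ would have to equal both 0 and 1.

How much can be recovered when the latents may shift and the mechanisms are unrestricted? We show that almost all the untreated means can be, provided that chance plays a part in deciding which donors are exposed. A latent shift of bounded entropy can move every donor, but it cannot single out a large random set of them.

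The contributions are these.

1. We identify the untreated means of all but $O(\log N)$ donors, to any fixed accuracy, under an unknown latent shift. We assume no completeness, linearity, smoothness, finite latent dimension or model for the latent dynamics.
2. We prove that the number of exceptions is optimal up to an absolute constant, jointly in $N,D,\delta$ and $\eta$. The lower bound holds even for models that satisfy OG's assumptions.
3. For spillovers of known sign, we allow any fixed fraction of exposed donors below one.
4. We give a convex procedure for a single observed panel, and bounds on selection errors and SC bias.

## 2 Related work

**Identifiability of Synthetic Controls.** Shi et al. (2023) and Zeitler et al. (2023) identify nonlinear SC models by proximal methods, given valid donors. OG apply these methods to the donors themselves. Celli et al. (2026) study forecast-based counterfactuals under interference, which rely on extrapolating untreated behaviour from before the intervention. Outside the panel setting, Yu et al. (2025) allow some proxies to be invalid in proximal inference.

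**Unknown Spillovers.** Cao and Dowd (2019) assume a specified linear spillover structure. Wei (2026) derives sharp identified sets from prespecified restrictions on spillovers and comparison errors. The closest identification result is that of He et al. (2026), who allow both a factor shift and an unknown invalid set in a linear model with a known number $r$ of factors. For fixed $N$ they require $\lfloor N/2\rfloor+r$ valid units. For growing $N$ they require that only $o(N)$ units have large spillovers. We need no factor model and allow a constant fraction of large spillovers. The results are not nested: their invalid set may be deterministic, and they obtain asymptotic normality.

**Learning with Corrupted Responses.** Our proofs treat donors as sample points and the pre-intervention law as a prior. Random exposure then becomes the bounded noise model of Massart and Nédélec (2006), whose classification rates have the same logarithmic form as ours. Our lower bound follows the idea of their sparse construction. Chen et al. (2021) treat regression with randomly located corruptions for linear predictors of bounded Euclidean norm. Here that would correspond to bounding the $\chi^2$ divergence of the shift, which can be exponentially larger than $D$. Carpentier et al. (2021) study one-sided contamination of a Gaussian location model.

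The upper bound borrows two devices. One is to sample repeatedly from a mixture and pay for this in relative entropy (Schapire et al., 1998; Langford et al., 2001). The other is to estimate by minimising a worst-case pairwise comparison (Baraud et al., 2017). We design the comparison to vanish exactly where two candidates agree, which gives the sharp dependence on $\eta$. The convex procedure combines $\ell_1$ decoding (Candès and Tao, 2005), entropy balancing (Hainmueller, 2012) and time weights (Arkhangelsky et al., 2021).

## 3 Methods

### 3.1 Structural Causal Model with Latent Shifts

**Definition 3.1 (Invariant Donor Mechanisms).** The latents $(u^t)$ form an arbitrary stochastic process. The untreated donor values are

$$x_i^t(0)=f_i(u^t,\epsilon_i^t)\in[0,1],\qquad i=1,\dots,N,$$

where the $f_i$ are unknown measurable functions. The error vectors $\epsilon^t$ are i.i.d. over time and independent of the latents. Before the intervention we observe $x^t=x^t(0)$.

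Unbounded donors may be clipped or replaced by any bounded feature. As in OG, the intervention does not act on the latents.

Fix any post-intervention time $t$. Our goal is the vector of untreated means, $\mu_i=\mathbb E\,x_i^t(0)$. Let $P$ be the law of the donor vector at a pre-intervention time, or the average of several such laws. Let $\pi$ be the corresponding law of the latents, and $\pi^t$ the law of $u^t$.

**Definition 3.2 (Latent Shift).** The latent shift has size at most $D$ if $\mathrm{KL}(\pi^t\,\|\,\pi)\le D$.

**Definition 3.3 (Random Exposure).** Donors are exposed independently of each other, of the latents and of the untreated errors, each with probability at most $\eta$. An unexposed donor has $x_i^t=x_i^t(0)$. Exposed donors take arbitrary values in $[0,1]$, with laws that may depend on the whole exposure pattern. Write $z_i$ for the mean of $x_i^t$ given the pattern, and $\tau_i=z_i-\mu_i$ for the spillover. We consider two cases.

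| Case | Spillovers | Exposure bound | Exponent $J$ |
|---|---|---|---|
| Unsigned | arbitrary | $0<\eta<1/2$ | $\frac12\log\frac1{4\eta(1-\eta)}$ |
| Signed | $\tau_i\le0$ for all $i$ | $0<\eta<1$ | $\log\frac1\eta$ |

The pattern is not observed. The exposure probabilities are unknown and may depend on the donors' mechanisms. A donor whose spillover is known to be nonnegative fits the signed case after replacing $x_i$ by $1-x_i$.

### 3.2 Spillover Detection under Latent Shifts

#### 3.2.1 Recovering Untreated Means: Theory

We measure an estimate $\hat\mu$ by the number of donors it gets wrong:

$$\mathrm{Err}_\delta(\hat\mu)=\#\{i:|\hat\mu_i-\mu_i|>\delta\}.$$

Like (1), the next theorem concerns population quantities. Its expectations are over the exposure pattern.

**Theorem 3.1.** *Let $0<\delta<1$, $D>0$ and $k=D/(\delta^2J)$. The following hold in both cases of Definition 3.3.*

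*(a) There is a function $h$, depending only on $N,\delta,\eta,D$ and the case, such that $\hat\mu=h(P,z)$ satisfies*

$$\mathbb E\,\mathrm{Err}_\delta(\hat\mu)\le\min\{\eta N,\ 150\,k\log(e+N/k)\}$$

*in every model satisfying Definitions 3.1–3.3. If $D\le2\delta^2$, it makes no errors.*

*(b) Let $N\ge2$, $\delta\le1/8$ and $D\ge18\delta^2$. Consider any procedure, even one given the joint law of all observed variables under the realised pattern. There is a model satisfying Definitions 3.1–3.3 in which*

$$\mathbb E\,\mathrm{Err}_\delta(\hat\mu)\ge c\,\min\{\eta N,\ k\log(e+N/k)\},$$

*where $c>0$ is an absolute constant. This model has independent Gaussian latents and satisfies both completeness and (1).*

The proof is in Appendices A and B.

In contrast to (1), the function $h$ does not take the latent error law as an argument. It uses the contaminated means $z$ instead. For fixed $\delta,\eta$ and $D$, order $N$ donors may be contaminated and all $N$ may be moved by the latents, yet only order $\log N$ are misjudged.

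Part (b) shows that exact identification of every donor is impossible once the latents can shift. It also shows that the threshold $1/2$ is sharp. As $\eta\uparrow1/2$ in the unsigned case, $J\to0$ and order $N$ errors become unavoidable.

**Construction of $h$.** For $\nu\in[0,1]^N$, let

$$\Lambda(\nu)=\inf\Big\{\mathrm{KL}(\rho\,\|\,P):\int x\,d\rho(x)=\nu\Big\}.$$

This is the entropy needed to move the pre-intervention means to $\nu$, and it depends only on $P$. The same kernel maps $\pi$ to $P$ and $\pi^t$ to the law of $x^t(0)$. The data processing inequality therefore gives

$$\Lambda(\mu)\le D.\tag{2}$$

The upper bound uses the latent structure only through (2).

Fix an integer $m\ge8/\delta^2$. For $a,b\in[0,1]$, let $mW_a$ and $mW'_b$ be independent $\mathrm{Bin}(m,a)$ and $\mathrm{Bin}(m,b)$ variables. Put

$$p(a,b)=\Pr(W_a-W'_b>\delta/2),\qquad s(a,b)=p(a,b)-p(b,a).$$

Thus $s^2$ is a smoothed indicator that $a$ and $b$ differ appreciably. We now define a candidate set $\mathcal C$ and a score $T(\nu,\nu')$, which measures the evidence for $\nu'$ against $\nu$.

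- **Unsigned case.** Let $\mathcal C=\{\nu:\Lambda(\nu)<\infty\}$, $\lambda=\log\frac{1-\eta}\eta$, and
$$T(\nu,\nu')=\frac\lambda2\sum_is(\nu_i,\nu_i')^2\,\operatorname{sign}\big(|z_i-\nu_i|-|z_i-\nu_i'|\big).$$
- **Signed case.** Let $\mathcal C=\{\nu:\Lambda(\nu)<\infty,\ \nu_i\ge z_i\text{ for all }i\}$, and
$$T(\nu,\nu')=\frac J2\sum_is(\nu_i,\nu'_i).$$

In the unsigned case, the donors on which two candidates disagree vote between them. In the signed case, the lower of two feasible candidates is preferred. Set

$$G(\nu,\nu')=T(\nu,\nu')+2m\{\Lambda(\nu)-\Lambda(\nu')\},$$

and choose $\hat\mu\in\mathcal C$ to minimise $\sup_{\nu'\in\mathcal C}G(\hat\mu,\nu')$ to within 1. Appendix A shows that

$$\mathbb E\,\mathrm{Err}_\delta(\hat\mu)\le\frac{16m\Lambda(\mu)+4}{J}+32Ne^{-m\delta^2/4}.\tag{3}$$

In particular, $m=\lceil8\delta^{-2}\log(e+N)\rceil$ gives $O(\log N)$ errors without knowledge of $D$. Remark A.2 shows that small errors in $z$ are harmless.

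**The case of no latent shift.** OG's forecast applies when the latent error law does not change, and then every donor may be exposed. Completeness is largely dispensable there too. The next statement is a short application of the entropy method for filter stability (Clark et al., 1999).

**Proposition 3.2.** *Suppose that Definition 3.1 holds and that $(u^t)_{t\ge0}$ is a time-homogeneous Markov chain with $D_0=\mathrm{KL}(\pi^1\|\pi^0)<\infty$. For the untreated process, let $h_i^t$ be the regression function of $x_i^{t-1}$ on $(x^0,\dots,x^{t-2})$. Then*

$$\sum_{t\ge2}\max_i\big(\mathbb E\,x_i^t(0)-\mathbb E\,h_i^t(x^1,\dots,x^{t-1})\big)^2\le D_0/2.$$

So pre-intervention data alone forecast every donor to within $\delta$, at all but $D_0/(2\delta^2)$ possible intervention dates. The proof is in Appendix C.

#### 3.2.2 Recovering Untreated Means: Practical Method

We do not know how to compute $h$ in polynomial time. For the average absolute error, however, a convex program suffices. Define

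- $\gamma=1-2\eta$ and $\ell(r)=|r|$ in the unsigned case;
- $\gamma=(1-\eta)/2$ and $\ell(r)=\max\{r,-\gamma r\}$ in the signed case.

For a penalty $\kappa>0$, let

$$\hat\mu\in\arg\min_\nu\ \sum_i\ell(z_i-\nu_i)+\kappa\Lambda(\nu).\tag{4}$$

With empirical inputs this becomes Algorithm 1. There, $H(w)=\sum_sw_s\log(T_0w_s)$, which is at most $\log T_0$.

> **Algorithm 1: Spillover Detection by Reweighting the Past**
>
> **Inputs:** pre-intervention donor vectors $x^1,\dots,x^{T_0}$; the average $\hat z$ of $T_1$ post-intervention donor vectors; $\eta,\kappa,\delta$.
>
> 1. Find a probability vector $\hat w$ minimising $\sum_i\ell(\hat z_i-\sum_sw_sx_i^s)+\kappa H(w)$.
> 2. Set $\hat\mu=\sum_s\hat w_sx^s$.
> 3. Flag donor $i$ if $|\hat z_i-\hat\mu_i|>\delta$.

**Theorem 3.3.** *(a) Under Definitions 3.1–3.3, the solution of (4) with $\kappa=\sqrt{\eta(1-\eta)N/D}$ satisfies*

$$\frac1N\mathbb E\|\hat\mu-\mu\|_1\le\frac2\gamma\sqrt{\frac{\eta(1-\eta)D}{N}}.$$

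*(b) Assume Definitions 3.1 and 3.3, and condition on the latent path. Let $\mu^s=\mathbb E(x^s(0)\mid u^s)$, and now let $\mu$ be the average of $\mu^s$ over the $T_1$ post-intervention times. Suppose that, given the pattern, the post-intervention observations are independent over time. In the signed case, suppose that their averaged conditional mean is at most $\mu$. For any probability vector $w$ depending only on the latent path, put $a(w)=N^{-1}\|\mu-\sum_{s\le T_0}w_s\mu^s\|_1$. Then Algorithm 1 satisfies*

$$\frac\gamma N\,\mathbb E\|\hat\mu-\mu\|_1\le\frac{\kappa H(w)}N+\frac{\eta(1-\eta)}\kappa+\frac1{\sqrt{T_1}}+3a(w)+\frac32\|w\|_2 .$$

The proof is in Appendix D.

Part (a) is optimal up to a constant when $\eta\ge1/4$ and $NJ\ge\max\{18,64D\}$. To see this, apply Theorem 3.1(b) with $\delta^2=D/(NJ)$ and use $\|\hat\mu-\mu\|_1\ge\delta\,\mathrm{Err}_\delta(\hat\mu)$. In this range, $J$ has the same order as $\gamma^2/\{\eta(1-\eta)\}$.

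To interpret part (b), suppose that the latents are stationary and ergodic within each period, with laws $\pi$ and $\pi'$ and $\mathrm{KL}(\pi'\|\pi)<\infty$. Take $w_s\propto(d\pi'/d\pi)(u^s)$. As $T_0,T_1\to\infty$, the ergodic theorem gives $a(w)\to0$, $\|w\|_2\to0$ and $H(w)\to\mathrm{KL}(\pi'\|\pi)$ almost surely. The bound then reduces to that of part (a).

### 3.3 Sensitivity Analysis

#### 3.3.1 False Positives and False Negatives

Call a flagged donor with $\tau_i=0$ a false positive. Call an unflagged donor with $|\tau_i|>2\delta$ a false negative.

**Corollary 3.4.** *Flag donor $i$ when $|z_i-h_i(P,z)|>\delta$, with $h$ from Theorem 3.1. The expected total number of false positives and false negatives obeys the bound in Theorem 3.1(a). Under the conditions of Theorem 3.1(b), the lower bound there applies to this total for every selection rule.*

*Proof.* Either kind of error implies $|h_i(P,z)-\mu_i|>\delta$. Conversely, consider the nonconstant donors in the models of Appendix B. Their $\mu_i$ and $z_i$ take one of two known values that are more than $2\delta$ apart. A correct decision about donor $i$, together with $z_i$, therefore determines $\mu_i$. ∎

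#### 3.3.2 Bias of the Synthetic Control

Suppose that the target's untreated mean is $\alpha+\beta^\top\mu$, as in a linear SC model. OG bound the bias from contaminated donors by $N\|\beta\|_\infty\max_i|\tau_i|$ (their Eq. 8). If we use $\alpha+\beta^\top\hat\mu$ with $\hat\mu$ from (4), Theorem 3.3(a) gives

$$\mathbb E\,|\beta^\top(\hat\mu-\mu)|\le\frac2\gamma\,\|\beta\|_\infty\sqrt{\eta(1-\eta)DN}.$$

For weights of order $1/N$, this is of order $N^{-1/2}$ whatever the sizes of the spillovers.

## 4 Examples

The examples here are analytical. We report no numerical experiments.

### 4.1 Gaussian Latents and a Majority of Invalid Donors

Let there be $M$ independent standard Gaussian latents whose mean shifts by $\theta\in\mathbb R^M$. Then $D=\|\theta\|^2/2$, whatever the value of $M$.

Stationarity is not needed. Suppose instead that the latents are standard Gaussian random walks started at zero, and that the innovation at time $t$ has mean $\theta$. Taking $\pi$ to be the law at time $t-1$ gives

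$$\mathrm{KL}(\pi^t\|\pi)\le\frac{\|\theta\|^2}{2(t-1)}+\frac M{4(t-1)^2}.$$

OG's simulations apply a negative additive spillover to a uniformly chosen 80% of donors. After a bounded increasing transformation of the donors, this exposure design falls under the signed case with $\eta=0.8$ (see Remark A.3). Our guarantee then permits a latent shift at the intervention time itself, which is the situation in which OG report that their procedure fails.

### 4.2 Why the Ingredients Are Needed

Let $n$ donors equal $\mathbf 1\{u+\epsilon_i>0\}$, where $u$ is a standard Gaussian latent that affects no other donor and $\epsilon_i=0$ before the intervention. Let $\delta\le1/8$. Lowering the mean of $u$ by $6\delta$ changes the untreated means of these donors by more than $2\delta$.

Pre-intervention data cannot reveal whether this shift occurs. With $n=N$, any forecast based on them alone makes at least $N/2$ errors in one of the two cases. So post-intervention data are needed.

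Lowering all $n$ errors $\epsilon_i$ by $6\delta$ produces exactly the same observed law as the latent shift. If the exposed set could be any fixed set of size $n$, then $n/2$ errors would be unavoidable. So a restriction such as random exposure is also needed.

## 5 Conclusion

Spillovers can be separated from latent shifts without proxy completeness or a factor model. Under random exposure and a shift of bounded entropy, the number of misjudged donors grows only logarithmically with the pool, and Theorem 3.1 gives its exact order.

The constants have not been optimised, so the logarithmic bound is informative only for large pools. The convex procedure attains the optimal average error, but we have not shown that it attains the logarithmic count. Whether a polynomial-time procedure can do so is left open.

## Appendix

For the upper bounds, couple the exposure pattern with i.i.d. $\mathrm{Bernoulli}(\eta)$ variables $\xi_1,\dots,\xi_N$ so that every exposed donor has $\xi_i=1$. Thus $\xi_i=0$ implies $\tau_i=0$. We use the Donsker–Varadhan inequality: for probability laws $\Gamma,\Gamma_0$ and a bounded function $F$,

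$$\int F\,d\Gamma\le\mathrm{KL}(\Gamma\|\Gamma_0)+\log\int e^F\,d\Gamma_0.\tag{5}$$

### A Proof of Theorem 3.1(a)

Put $\omega=e^{-m\delta^2/4}$, so that $\omega\le e^{-2}$. By Hoeffding's inequality, each one-sided deviation of $W_a-W'_b$ from $a-b$ by at least $r$ has probability at most $e^{-mr^2}$. Hence

$$a\le b\ \Longrightarrow\ p(a,b)\le\omega,\qquad\quad|a-b|>\delta\ \Longrightarrow\ s(a,b)^2\ge(1-2\omega)^2\ge\tfrac12.\tag{6}$$

For $\nu\in\mathcal C$, write $\Psi(\nu)=\sum_is(\mu_i,\nu_i)^2$.

**Lemma A.1.** *There is a function $R$ of $\xi$, with $\mathbb ER\le4JN\omega$, such that simultaneously for all $\nu\in\mathcal C$,*

$$T(\mu,\nu)+\frac J2\Psi(\nu)\le2m\Lambda(\nu)+R.$$

*Proof.* Given a law $\rho$ on $[0,1]^N$, generate $v\in\{-1,0,1\}^N$ as follows.

1. Draw $X^1,\dots,X^m$ independently from $\rho$.
2. For each $i$ and $l$, draw an independent $\mathrm{Bernoulli}(X_i^l)$ variable. Let $V'_i$ be their average over $l$.
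3. Independently draw $V_i$ with $mV_i\sim\mathrm{Bin}(m,\mu_i)$.
4. Set $v_i=1$ if $V_i-V'_i>\delta/2$, set $v_i=-1$ if $V_i-V'_i<-\delta/2$, and set $v_i=0$ otherwise.

Call the resulting law $\Gamma_\rho$. Steps 2–4 do not depend on $\rho$, so

$$\mathrm{KL}(\Gamma_\rho\|\Gamma_P)\le m\,\mathrm{KL}(\rho\|P).$$

The law $\Gamma_P$ depends on neither $\xi$ nor $\nu$.

Now let $\rho$ have mean $\nu$, so that $mV'_i\sim\mathrm{Bin}(m,\nu_i)$. Then $v_i$ equals $1$ with probability $p_i=p(\mu_i,\nu_i)$ and equals $-1$ with probability $q_i=p(\nu_i,\mu_i)$. Its mean is $s_i=s(\mu_i,\nu_i)$. By (6), $\min\{p_i,q_i\}\le\omega$.

*Unsigned case.* Let $g=1-2\eta$, so that $e^{-J}=\sqrt{1-g^2}$. Direct calculation gives

$$\mathbb Ee^{\lambda(\xi_i-1/2)}=e^{-J},\qquad\mathbb Ee^{-\lambda(\xi_i-1/2)}=\frac{1+g^2}{\sqrt{1-g^2}}\le e^{3J}.$$

For two vectors $v,v'$, define

$$F_\xi(v,v')=\sum_i\Big[\lambda(\xi_i-\tfrac12)v_iv_i'+J\,\mathbf 1\{v_iv'_i=1\}-3J\,\mathbf 1\{v_iv'_i=-1\}\Big].$$

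Since the $\xi_i$ are independent, $\mathbb Ee^{F_\xi(v,v')}\le1$ for each fixed $(v,v')$. Therefore $Z=\int e^{F_\xi}\,d\Gamma_P^{\otimes2}$ satisfies $\mathbb E\log Z\le\log\mathbb EZ\le0$.

Under $\Gamma_\rho^{\otimes2}$, the product $v_iv_i'$ has mean $s_i^2$. It equals $-1$ with probability $2p_iq_i\le2\omega$. The two indicator terms for donor $i$ thus have total mean at least $J(s_i^2-4\omega)$. Inequality (5) gives

$$\frac\lambda2\sum_i(2\xi_i-1)s_i^2+J\Psi(\nu)\le2m\,\mathrm{KL}(\rho\|P)+\log Z+4JN\omega .$$

The first term on the left is at least $T(\mu,\nu)$. Indeed, if $\xi_i=1$, the sign in $T$ is at most 1. If $\xi_i=0$, then $z_i=\mu_i$, so either the sign is $-1$, or $\nu_i=\mu_i$ and $s_i=0$. Set $R=\log Z+4JN\omega$ and take the infimum over $\rho$.

*Signed case.* Here put $\lambda=\log(1+\eta^{-1/2})$. Then $\mathbb Ee^{-\lambda(1-\xi_i)}=\sqrt\eta=e^{-J/2}$. Define

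$$F_\xi(v)=\sum_i\mathbf 1\{v_i=1\}\big(J/2-\lambda(1-\xi_i)\big).$$

As before, $Z=\int e^{F_\xi}d\Gamma_P$ satisfies $\mathbb E\log Z\le0$. If $\xi_i=0$ and $\nu\in\mathcal C$, then $\nu_i\ge z_i=\mu_i$, so $p_i\le\omega$. Inequality (5) gives

$$\frac J2\sum_ip_i\le m\,\mathrm{KL}(\rho\|P)+\log Z+\lambda\omega\sum_i(1-\xi_i).$$

Since $s_i+s_i^2\le s_i+|s_i|\le2p_i$, we have $T(\mu,\nu)+\frac J2\Psi(\nu)\le J\sum_ip_i$. Taking the infimum over $\rho$ proves the required inequality with

$$R=2\log Z+2\lambda\omega\sum_i(1-\xi_i).$$

Finally, $\lambda\le\log2+J/2$ and $1-\eta\le\min\{1,J\}$. Hence $\lambda(1-\eta)\le2J$ and $\mathbb ER\le4JN\omega$. ∎

**Proof of (3).** Put $A=2m\Lambda(\mu)+R$. The lemma says that

$$G(\mu,\nu)\le A-\tfrac J2\Psi(\nu)\qquad\text{for all }\nu\in\mathcal C.$$

Since $\mu\in\mathcal C$, the choice of $\hat\mu$ gives $G(\hat\mu,\mu)\le A+1$. The function $G$ is antisymmetric, so

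$$-A-1\le G(\mu,\hat\mu)\le A-\tfrac J2\Psi(\hat\mu).$$

Together with (6), this yields

$$\mathrm{Err}_\delta(\hat\mu)\le2\Psi(\hat\mu)\le(8A+4)/J.\tag{7}$$

Taking expectations proves (3).

**Proof of part (a).** If $D\le2\delta^2$, let $h$ be the mean of $P$. By (2) and Pinsker's inequality, each coordinate is within $\sqrt{D/2}\le\delta$ of $\mu_i$.

Otherwise take $m=\lceil8\delta^{-2}\log(e+N/k)\rceil$, which is at most $9\delta^{-2}\log(e+N/k)$. The terms of (3) then satisfy

$$\frac{16mD}J\le144\,k\log(e+N/k),\qquad\frac4J\le2k,\qquad32N\omega\le\frac{32N}{(e+N/k)^2}\le3k.$$

Their sum is at most $150\,k\log(e+N/k)$. If $\eta N$ is smaller than this, use $h(P,z)=z$ instead, which errs only on exposed donors. ∎

**Remark A.2 (Inexact Means).** Suppose that the input $\tilde z$ satisfies $\|\tilde z-z\|_\infty\le\delta/8$. In the signed case, relax the constraint to $\nu_i\ge\tilde z_i-\delta/8$. Put $\omega'=e^{-m\delta^2/16}$ and consider a donor with $\xi_i=0$.

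In the unsigned case, its sign in $T(\mu,\nu)$ is still $-1$ unless $|\nu_i-\mu_i|\le\delta/4$, and then $s_i^2\le\omega'$. In the signed case, $\nu_i\ge\mu_i-\delta/4$, so $p_i\le\omega'$.

Lemma A.1 therefore holds with $R$ increased by $2\lambda N\omega'$, and (3) gains the term $16\lambda N\omega'/J$. Taking $m=\lceil16\delta^{-2}\log(e+N)\rceil$ again gives $O(\log N)$ errors.

**Remark A.3 (A Fixed Number of Exposed Donors).** A uniformly random exposed set of size $n\le\eta N$ can be generated by conditioning on $\sum_i\xi_i\ge n$ and choosing $n$ indices uniformly among those with $\xi_i=1$. The conditioning event has probability at least $1/2$. Taking $\nu=\mu$ in Lemma A.1 shows that $A\ge0$ for every $\xi$. By (7), the bound (3) holds for this design with an extra factor of 2.

### B Proof of Theorem 3.1(b)

**The models.** Let $a=6\delta\le3/4$ and $r=\lfloor D/(18\delta^2)\rfloor\ge1$. Choose integers $1\le r'\le r$, $L\ge2$ and $b\ge1$ with $r'Lb\le N$. Form $r'$ groups, each consisting of $L$ clusters of $b$ donors. The remaining donors and the target are constant.

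Cluster $j$ has its own latent $u_j^t$, and its donors are

$$x_i^t=\mathbf 1\{u_j^t+\epsilon_i^t>0\}.$$

The latents are independent across clusters and times. Before the intervention they are standard Gaussian, and $\epsilon_i^t=0$. Completeness holds because the donors are functions of the latents. Equation (1) holds with $h_i$ constant in $x^{t-1}$.

In each group, independently choose one cluster uniformly at random. From the intervention onwards, shift the mean of its latent to $-a$. The total shift has size $r'a^2/2\le D$. Expose donors independently with probability $\eta$, and give an exposed donor the error

- $\epsilon_i^t=-a$ if its cluster is unshifted;
- $\epsilon_i^t=a$ if its cluster is shifted, in the unsigned case;
- $\epsilon_i^t=0$ if its cluster is shifted, in the signed case.

It suffices to bound the risk averaged over the choice of shifted clusters.

The untreated mean is $1/2$ in an unshifted cluster and $\Phi(-a)$ in a shifted one, where $\Phi$ is the standard normal distribution function. By concavity, the gap is at least $\frac43a\{\Phi(3/4)-\frac12\}>2\delta$.

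After the intervention, each clustered donor equals $\mathbf 1\{g_j^t>a\chi_i\}$, where the $g_j^t$ are independent standard Gaussians and $\chi_i\in\{0,1\}$. The entire observed law is therefore determined by $\chi$, and we may give $\chi$ to the procedure.

Call the sum of $\chi_i$ over a cluster its count. An unshifted cluster has count $Y\sim\mathrm{Bin}(b,\eta)$. A shifted cluster has count $X\sim\mathrm{Bin}(b,1-\eta)$ in the unsigned case, and $X=b$ in the signed case.

**Reduction to finding the shifted cluster.** Suppose that an estimate makes fewer than $b/2$ errors in a group. Then the shifted cluster is the only one in that group where more than half of the estimates lie below the midpoint of the two possible means. So the expected number of errors in a group is at least $b/2$ times the smallest possible probability of guessing its shifted cluster wrongly.

The groups are independent. Within a group, the posterior probability of a cluster is proportional to a common nondecreasing function of its count. An optimal guess therefore takes the largest count and breaks ties uniformly. It fails with probability at least

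$$\tfrac12\Pr\big(\max_{j<L}Y_j\ge X\big),$$

where $X,Y_1,\dots,Y_{L-1}$ are independent.

Choose a threshold $x$ with $\Pr(X\le x)\ge1/2$, and put $q=\Pr(Y\ge x)$. The failure probability is at least

$$\tfrac14\{1-(1-q)^{L-1}\}\ge\tfrac1{16}\min\{1,Lq\}.$$

Summing over groups, every procedure has worst-case risk

$$\mathcal R\ge\frac{r'b}{32}\min\{1,Lq\}.\tag{8}$$

**Bounds on $q$.** The threshold $x=b$ gives $q=\eta^b$ in both cases. We can also always arrange that

$$q\ge\tfrac14e^{-8bJ}.\tag{9}$$

In the signed case, this follows from $\eta^b=e^{-bJ}$. In the unsigned case, take $x$ to be a median of $X$. With $g=1-2\eta$, the relative entropy of the law of $X$ with respect to that of $Y$ is

$$b\,g\log\frac{1+g}{1-g}=b\sum_{j\ge1}\frac{2g^{2j}}{2j-1}\le b\sum_{j\ge1}\frac{2g^{2j}}j=4bJ.$$

Apply data processing to the event that the count is at least $x$. Since $\Pr(X\ge x)\ge1/2$, we get $4bJ\ge\frac12\log(1/q)-\log2$, which is (9).

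**Choice of parameters.** First take $b=1$, $r'=\min\{r,\lfloor N/2\rfloor\}$, $L=\lfloor N/r'\rfloor$ and $q=\eta$. Since $r'L\ge N/2$ and $\lfloor N/2\rfloor\ge N/3$, inequality (8) gives

$$\mathcal R\ge\tfrac1{96}\min\{r,\eta N\}.\tag{10}$$

Next put

$$y=\frac{NJ}r,\qquad B=\min\Big\{\frac Nr,\ \frac{\log(e+y)}J\Big\}.$$

We claim that $\mathcal R\ge c'\min\{\eta N,rB\}$ for an absolute constant $c'>0$. If $B<16$, this follows from (10).

If $B\ge16$, take $r'=r$, $b=\lfloor B/16\rfloor\ge B/32$ and $L=\lfloor N/(rb)\rfloor$. Using (9),

$$L\ge\frac{8N}{rB}=8\max\Big\{1,\frac y{\log(e+y)}\Big\},\qquad q\ge\frac1{4\sqrt{e+y}}.$$

The product of these two lower bounds is positive and continuous on $y\ge0$, and it tends to infinity. So $Lq$ is bounded below by an absolute constant, and (8) proves the claim.

Finally, $k/36\le r/J\le k$. Therefore

$$\min\{\eta N,rB\}=\min\Big\{\eta N,\ \frac rJ\log(e+y)\Big\}\ge\frac1{36}\min\{\eta N,\ k\log(e+N/k)\}.\qquad∎$$

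### C Proof of Proposition 3.2

For the untreated process, the laws of $(x^1,\dots,x^n)$ and $(x^0,\dots,x^{n-1})$ are the images of $\pi^1$ and $\pi^0$ under one kernel. Their relative entropy is thus at most $D_0$.

Expand it by the chain rule. For $t\ge2$, the $t$-th term is the expected relative entropy between two conditional laws. The first is the law of $x^t$ given $(x^1,\dots,x^{t-1})$. The second is the law of $x^{t-1}$ given $(x^0,\dots,x^{t-2})$, evaluated at the history $(x^1,\dots,x^{t-1})$.

Their $i$-th means are $\mathbb E(x_i^t\mid x^1,\dots,x^{t-1})$ and $h_i^t(x^1,\dots,x^{t-1})$. By Pinsker's and Jensen's inequalities, the $t$-th term is at least twice the $t$-th summand in the proposition. Sum over $t\le n$ and let $n\to\infty$. ∎

### D Proof of Theorem 3.3

Both parts follow from one inequality.

**Lemma D.1.** *Fix a law $P$ on $[0,1]^N$ and a vector $\bar\mu$ with $\Lambda(\bar\mu)<\infty$. Suppose that the input to (4) is $\bar\mu+\tau+e$, where $e$ is an arbitrary random vector, $\tau_i=0$ whenever $\xi_i=0$, and $\tau\le0$ in the signed case. Then*

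$$\gamma\,\mathbb E\|\hat\mu-\bar\mu\|_1\le\kappa\Lambda(\bar\mu)+\frac{\eta(1-\eta)N}\kappa+2\,\mathbb E\|e\|_1 .$$

*Proof.* A minimiser exists because $\Lambda$ has compact sublevel sets. Put $\varphi(d)=2|d|$ in the unsigned case and $\varphi(d)=(1+\gamma)\max\{-d,0\}$ in the signed case. Both functions are 2-Lipschitz. We claim that, for all real $d$,

$$\ell(\tau_i-d)-\ell(\tau_i)\ge\gamma|d|-(\xi_i-\eta)\varphi(d).\tag{11}$$

In the unsigned case, the left side is at least $(1-2\xi_i)|d|$, which equals the right side. In the signed case, the left side is at least $\gamma d$, and it equals $\gamma d+\varphi(d)$ when $\tau_i=0$. It is therefore at least $\gamma d+(1-\xi_i)\varphi(d)$. Since $\gamma d+(1-\eta)\varphi(d)\ge\gamma|d|$, inequality (11) follows.

The loss $\ell$ is 1-Lipschitz, so removing $e$ changes the objective by at most $\|e\|_1$ at any point. Compare the objective at $\hat\mu$ and at $\bar\mu$, and apply (11). This gives

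$$\gamma\|\hat\mu-\bar\mu\|_1\le\kappa\Lambda(\bar\mu)+2\|e\|_1+U,$$

where

$$U=\sup_\nu\Big\{\sum_i(\xi_i-\eta)\varphi(\nu_i-\bar\mu_i)-\kappa\Lambda(\nu)\Big\}.$$

By Jensen's inequality, $\mathbb EU$ does not decrease if we replace $\xi_i-\eta$ by $\xi_i-\xi_i'$, where $\xi'$ is an independent copy of $\xi$. This difference has the law of $\sigma_i\zeta_i$, with independent uniform signs $\sigma_i$ and $\zeta_i\sim\mathrm{Bernoulli}(2\eta(1-\eta))$.

Condition on $\zeta$ and apply the contraction argument of Meir and Zhang (2003). For any function $C$,

$$\mathbb E_{\sigma_i}\sup_\nu\{C(\nu)+\sigma_i\varphi(\nu_i-\bar\mu_i)\}\le\tfrac12\sup_{\nu,\nu'}\{C(\nu)+C(\nu')+2|\nu_i-\nu'_i|\}=\mathbb E_{\sigma_i}\sup_\nu\{C(\nu)+\sigma_i(2\nu_i-1)\}.$$

Use this for each $i$ with $\zeta_i=1$. Then use (5), Jensen's inequality over $\sigma$, and $\cosh x\le e^{x^2/2}$:

$$\mathbb EU\le\kappa\,\mathbb E\log\int\exp\Big(\frac1\kappa\sum_i\sigma_i\zeta_i(2x_i-1)\Big)dP(x)\le\frac{\mathbb E\sum_i\zeta_i}{2\kappa}=\frac{\eta(1-\eta)N}\kappa.\qquad∎$$

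**Part (a).** Take $\bar\mu=\mu$ and $e=0$, and use (2).

**Part (b).** Let $P$ be the empirical law of $x^1,\dots,x^{T_0}$. Then $\Lambda(\nu)$ is the minimum of $H$ over the weights that reproduce $\nu$, so Algorithm 1 solves (4) with input $\hat z$.

Take $\bar\mu=\sum_sw_sx^s$, so that $\Lambda(\bar\mu)\le H(w)$. Both $P$ and $\bar\mu$ are independent of $\xi$. We may therefore apply the lemma conditionally on the pre-intervention data.

Let $z$ be the mean of $\hat z$ given the latent path and the pattern. Put $\tau=z-\mu$ and $e=(\hat z-z)+(\mu-\bar\mu)$. Variables in $[0,1]$ have variance at most $1/4$, so independence over time gives

$$\frac1N\mathbb E\|\hat z-z\|_1\le\frac1{2\sqrt{T_1}},\qquad\frac1N\mathbb E\|\mu-\bar\mu\|_1\le a(w)+\frac{\|w\|_2}2.$$

Insert these bounds in Lemma D.1. The result follows from $\|\hat\mu-\mu\|_1\le\|\hat\mu-\bar\mu\|_1+\|\bar\mu-\mu\|_1$ and $\gamma\le1$. ∎
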